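\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,mathrsfs,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{exam}{Example}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\calS{\mathscr{S}}
\def\M{\mathcal{M}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\F{{\mathrm{\scriptscriptstyle F}}}
\def\wh{\widehat}
\def\hS{\widehat{\Sigma}}
\def\hL{\widehat{\Lambda}}
\def\hB{\widehat{B}}
\def\tB{\widetilde{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\newcommand{\pen}[1]{\|#1\|_{G,\tau}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{\bf A Short Proof of Consistency for Sparse Fr\'echet Sufficient Dimension Reduction with a Graphical Penalty}
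\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The graphical weighted inverse regression ensemble of Weng, Tan, Wang and Yu reduces the dimension of many predictors when the response lies in a metric space. Its error bound and its selection and subspace consistency were obtained under an irrepresentability condition, from the optimality conditions of the latent group Lasso. This paper gives a short proof that needs neither. The neighborhood assumption already makes the covariance matrix block diagonal, and one inequality for the gradient of the loss then yields the error bound, the support and uniqueness, with no loss in the constants. The only probabilistic tool is Bernstein's inequality. Read literally, the original statements are false: the support must be understood as the whole active block, and the penalty weights and the size of the signal must be accounted for. We make these corrections explicit and give a counterexample for each.
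\end{abstract}

\section{Introduction}

\subsection{Background}

Sufficient dimension reduction (SDR) replaces a predictor $X\in\R^p$ by a few linear combinations $\bm\beta^\T X$ that carry all of its information about a response $Y$. The subject began with sliced inverse regression \citep{li1991}. \citet{ying2022} treated responses in a metric space by a weighted inverse regression ensemble (WIRE). For large $p$, \citet{weng2023} combined the WIRE kernel with a quadratic loss and a penalty built from the graph of the predictors, and called the resulting estimator GWIRE. Their penalty is a latent group Lasso \citep{obozinski2011} whose groups are neighborhoods, as in \citet{yu2016}. Their main results are a deterministic bound with support recovery (Theorem 4.2) and its consequence for the central subspace (Theorem 4.3).

Results of this kind are usually proved by the primal--dual witness method \citep{wainwright2009,ravikumar2011}, which \citet{lee2015} developed for general penalties. One solves the problem on the true support, extends a subgradient to the other coordinates, bounds the extension by irrepresentability, and derives uniqueness from strict dual feasibility. The closest argument to ours is that of \citet{wang2021}, for the same loss with an $\ell_1$ penalty. \citet{weng2023} start from the subgradient characterization in Lemma 11 of \citet{obozinski2011}. Their detailed proofs are in a supplement that we have not seen, so our comparison is with the route described in their main text and with the works above.

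In this paper we keep the restricted problem and remove the other three steps. The main observation is that the neighborhood assumption forces the irrepresentability constant to be zero. Two immediate comparisons with the $\ell_1$ norm replace the subgradient theory of the penalty. A strict local minimum then gives optimality and uniqueness together.

Several ingredients are borrowed. The way we absorb the error in the sample Hessian is that of \citet[equations (5.7)--(5.8) of the arXiv version]{wang2021}. The lower bound on the penalty is a form of weak decomposability \citep{vandegeer2014}. Comparing a nearby point with its projection on the true model is familiar from \citet{fan2001}. The passage to eigenvectors is the curvature argument of \citet[Lemma 4.2 and Corollary 4.1]{vu2013}. We prove each of these steps where it is used.

\subsection{Notation}

For a matrix $A$, we write $\mx{A}$ and $\|A\|_1$ for the maximum and the sum of the absolute entries, $\|A\|_\infty$ for the largest absolute row sum, and $\|A\|_\F$ and $\|A\|$ for the Frobenius and spectral norms. The set of nonzero positions is $\supp(A)$, and $\langle A,A'\rangle=\tr(A^\T A')$. Index sets in subscripts denote restrictions. We put $[p]=\{1,\dots,p\}$ and $r=(\log p/n)^{1/2}$, and $e_1,\dots,e_p$ is the standard basis.

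\subsection{Organization of the paper}

Section \ref{sec:method} defines the estimator. Section \ref{sec:theory} states the theorems and compares them with the original ones. Section \ref{sec:examples} shows why the corrections are needed. The proofs, in Appendix \ref{app}, do not depend on Section \ref{sec:examples}.

\section{Fr\'echet SDR with a graphical penalty}\label{sec:method}

\subsection{Preliminary}

Let $X$ have mean $\mu$ and positive definite covariance matrix $\Sigma$, and let $Y$ take values in a space with metric $m$. With $(\widetilde X,\widetilde Y)$ an independent copy of $(X,Y)$, the WIRE kernel and the target matrix are
\[
\Lambda=-\E\{(X-\mu)(\widetilde X-\mu)^\T m(Y,\widetilde Y)\},\qquad B=\Sigma^{-1}\Lambda\Sigma^{-1}.
\]
From $n$ independent observations $(x_k,y_k)$ one forms
\[
\hS=\frac1n\sum_{k}(x_k-\bar x)(x_k-\bar x)^\T,\qquad
\hL=-\frac1{n(n-1)}\sum_{k\ne l}(x_k-\bar x)(x_l-\bar x)^\T m(y_k,y_l).
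\]
The proofs do not use the form of the kernel. They apply to any symmetric $\Lambda$ and any estimate $\hL$.

Let $S$ index the nonzero rows of $B$, with $0<s^*=|S|<p$. The \emph{active block} is $\calS=S\times S$, of size $s=(s^*)^2$. Let $\M$ be the space of $p\times p$ matrices supported in $\calS$. Since $B$ is symmetric, $B\in\M$.

\subsection{The GWIRE estimator}

The neighborhood of predictor $i$ is $N_i=\{k:(\Sigma^{-1})_{ki}\neq0\}$, which contains $i$. Given weights $\tau_i>0$, define
\[
\pen{\Theta}=\min\Big\{\sum_{i=1}^p\tau_i\|V^{(i)}\|_\F:\ \sum_{i=1}^pV^{(i)}=\Theta,\ \supp(V^{(i)})\subseteq N_i\times S\Big\},
\]
with value $+\infty$ if there is no such decomposition. Decompositions can be added and scaled, so this function is subadditive and convex. For $\lambda>0$, the GWIRE estimator $\hB$ minimizes
\begin{equation}\label{obj}
F(\Theta)=L(\Theta)+\lambda\pen{\Theta},\qquad
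L(\Theta)=\tfrac12\langle\Theta,\hS\Theta\hS\rangle-\langle\Theta,\hL\rangle,
\end{equation}
over $\R^{p\times p}$. The loss $L$ is convex, with gradient $\hS\Theta\hS-\hL$. We write $\wh S$ for the set of nonzero rows of $\hB$.

\section{Theoretical results}\label{sec:theory}

Let $\Gamma=\Sigma\otimes\Sigma$ and $\wh\Gamma=\hS\otimes\hS$ be the matrices of the maps $U\mapsto\Sigma U\Sigma$ and $U\mapsto\hS U\hS$. Define
\begin{gather*}
\kappa=\|\Gamma_{\calS,\calS}^{-1}\|_\infty,\qquad
\eta=\|\Gamma_{\calS^c,\calS}\Gamma_{\calS,\calS}^{-1}\|_\infty,\qquad
\tau_*=\max_{i\in S}\tau_i,\qquad
\alpha=\min_{i\notin S}\frac{\tau_i}{(|N_i|s^*)^{1/2}},\\
\Delta=\mx{\hS B\hS-\Sigma B\Sigma}+\mx{\hL-\Lambda},\qquad
\delta=s\kappa\mx{\wh\Gamma-\Gamma}.
\end{gather*}
We keep the numbering of the assumptions in \citet{weng2023}.
\begin{itemize}
\item[(A1)] $\E\exp\{c_0(v^\T X)^2\}\le c_1$ for all unit vectors $v$, where $c_0,c_1>0$ are constants.
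\item[(A2)] $N_i\subseteq S$ whenever $i\in S$.
\item[(A3)] $\eta<\alpha/\tau_*$.
\item[(A4)] $p\to\infty$ and $s\kappa r\to0$ as $n\to\infty$.
\item[(A5)] $\Pr(\mx{\hL-\Lambda}>f)\to0$ for a sequence $f=f(n,p)\to0$.
\end{itemize}
Assumption (A2) says that no edge leaves the active set. The next proposition contains all that we need from the graph and the penalty. Part (a) implies $\Gamma_{\calS^c,\calS}=0$. Hence $\eta=0$, and the irrepresentability condition (A3) can be dropped.

\begin{proposition}\label{prop}
Assume (A2), and let $U\in\M$ and $H\in\M^\perp$. Then
\begin{itemize}
\item[(a)] $\Sigma U\Sigma\in\M$ and $\mx{U}\le\kappa\mx{\Sigma U\Sigma}$;
\item[(b)] $\pen{U}\le\tau_*\|U\|_1$ and $\pen{U+H}\ge\pen{U}+\alpha\|H\|_1$.
\end{itemize}
\end{proposition}

The first theorem is deterministic and holds for any positive semidefinite $\hS$.

\begin{theorem}\label{thm1}
Assume (A2) and
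\begin{equation}\label{cond}
\Delta+\delta\lambda(\alpha+\tau_*)<\lambda\alpha .
\end{equation}
Then \eqref{obj} has a unique minimizer, and
\[
\hB_{\calS^c}=0,\qquad
\mx{\hB-B}\le\kappa\,\frac{\lambda\tau_*+\Delta}{1-\delta}<\kappa(\alpha+\tau_*)\lambda .
\]
If also $\alpha\le\tau_*$ and $\min_{(i,j)\in\calS}|B_{ij}|>2\lambda\tau_*\kappa$, then $\supp(\hB)=\calS$.
\end{theorem}

Theorem 4.2 of \citet{weng2023} gives the error bound $\kappa(\alpha+\tau_*)\lambda/(1+\eta)$ under
\begin{equation}\label{orig}
\delta<\min\Big\{\frac{\alpha-\tau_*\eta}{\alpha+\tau_*},1\Big\},\qquad
\lambda>\frac{\Delta(1+\eta)}{\alpha-\tau_*\eta-(\alpha+\tau_*)\delta}.
\end{equation}
Since $\eta=0$, condition \eqref{orig} is equivalent to \eqref{cond}, and their bound is the last one in Theorem \ref{thm1}.

For subspace estimation, $B$ has rank $d$ and nonzero eigenvalues $\phi_1\ge\dots\ge\phi_d>0$. Let $\bm\beta$ and $\wh{\bm\beta}$ consist of orthonormal eigenvectors for the $d$ largest eigenvalues of $B$ and of $(\hB+\hB^\T)/2$.

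\begin{theorem}\label{thm2}
There is a constant $C_0$, depending only on $c_0$ and $c_1$, with the following property. Assume (A1), (A2), (A4), (A5) and
\begin{equation}\label{tuning}
\lambda\min(\alpha,\tau_*)\ge C_0(\phi_1r+f),\qquad s\kappa r\,\tau_*/\alpha\to0 .
\end{equation}
Then, with probability tending to one, $\wh S\subseteq S$ and
\[
\|\wh{\bm\beta}\wh{\bm\beta}^\T-\bm\beta\bm\beta^\T\|_\F\le4\phi_d^{-1}s^*\kappa\tau_*\lambda .
\]
If each nonzero row of $B$ has an entry of absolute value greater than $2\lambda\tau_*\kappa$, then $\wh S=S$ on the same event.
\end{theorem}

Suppose that $\phi_1$, $\tau_*$, $1/\tau_*$ and $1/\alpha$ are bounded. Then, under (A4), condition \eqref{tuning} holds for $\lambda=c_2(r+f)$ with any sufficiently large constant $c_2$, and the loss is
\[
O_P\big[\phi_d^{-1}s^*\kappa\{(\log p/n)^{1/2}+f(n,p)\}\big].
\]
This is Theorem 4.3 of \citet{weng2023}. Their $s_0$, the largest number of nonzero entries in a row of $B$, equals $s^*$ when $\supp(B)=\calS$. The rank $d$ may grow with $n$.

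Our statements differ from the printed ones by three corrections. Omitting any one of them gives a false statement.
\begin{enumerate}
\item \citet{weng2023} define $\calS$ as $\supp(B)$. This is the active block whenever $B_{SS}$ has no zero entry, which is always so for $d=1$. If $B_{SS}$ has zeros, both printed theorems can fail (Examples \ref{ex1} and \ref{ex2}). Theorems \ref{thm1} and \ref{thm2} allow such zeros.
\item The last assertion of Theorem \ref{thm1} assumes $\alpha\le\tau_*$. This is automatic for their recommended weights $\tau_i=|N_i|^{1/2}$, for which $\alpha=(s^*)^{-1/2}\le1\le\tau_*$. For every pair $\alpha>\tau_*$ the assertion can fail (Example \ref{ex3}).
\item They do not say what the constant $c_2$ depends on. Under (A1)--(A5) it cannot be independent of $\phi_1$ and of the weights (Example \ref{ex4}). Condition \eqref{tuning} displays the dependence, and it also covers the case where these quantities are unbounded.
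\end{enumerate}

\section{Synthetic examples}\label{sec:examples}

In this section $s$, $\kappa$, $\eta$ and $\delta$ are computed as printed in \citet{weng2023}, with $\supp(B)$ in place of $\calS$. Theorems 4.2 and 4.3 refer to that paper.

\begin{exam}[Zeros inside the active block]\label{ex1}\rm
Take $\Sigma=\hS=I_3$, $\lambda=\tau_i=1$, $B=\diag(3,3,0)$ and $\hL=B+(e_1e_2^\T+e_2e_1^\T)/2$. Then $\kappa=1$, $\eta=\delta=0$ and $\Delta=1/2<\alpha=2^{-1/2}$, so all hypotheses of Theorem 4.2 hold. The estimator shortens each nonzero row of $\hL$ by one unit of Euclidean length. Thus $\hB_{12}=(1-2/\sqrt{37})/2\neq0$, although $B_{12}=0$.
\end{exam}

\begin{exam}[Their effect on the subspace]\label{ex2}\rm
Let $p=n$, $\epsilon=n^{-1/3}$ and $\rho=1-\epsilon$. Let $X\sim N(0,\Sigma)$, where $\Sigma$ is the identity except that $\Sigma_{12}=\Sigma_{21}=\rho$. Put
\[
Y=(\sign X_1,\sign X_2),\qquad m(y,y')=\tfrac{\pi}{2}(3|y_1-y_1'|+|y_2-y_2'|).
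\]
Since $|y_k-y_k'|=1-y_ky_k'$, we have $\Lambda=3a_1a_1^\T+a_2a_2^\T$ with $a_k=(\pi/2)^{1/2}\mathrm{cov}(X,Y_k)=\Sigma e_k$. Hence $B=\diag(3,1,0,\dots,0)$. The same formula with sample covariances gives $(n-1)\hL/n$, so Bernstein's inequality yields (A5) with $f$ a multiple of $r$. Take $\tau_1=\tau_2=1$ and the other weights equal to $2$. Then
\[
\kappa=\frac1{1-\rho^2}\le\frac1\epsilon,\qquad \eta=\frac{2\rho}{1+\rho^2}<\sqrt2=\frac{\alpha}{\tau_*}.
\]
For $\lambda=c_2(r+f)$ and large $n$, all hypotheses of Theorem 4.3 hold. That theorem predicts $\wh S=S$ and a loss $O_P(r/\epsilon)=o_P(1)$.

Let $A=\hS_{SS}^{-1}\hL_{SS}\hS_{SS}^{-1}$. Writing $X_S=\Sigma_{SS}^{1/2}Z$ with $Z\sim N(0,I_2)$ shows that $A=B_{SS}+O_P\{(n\epsilon)^{-1/2}\}$. It also shows that the eigenvalues of $\hS_{SS}$ satisfy $\gamma_1\to2$ and $\gamma_2/\epsilon\to1$ in probability. We work in its eigenbasis, which converges to $(1,\pm1)/\sqrt2$.

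If $\wh S=S$, then $\hB$ is a nonzero element of $\M$, where the penalty is the Frobenius norm. Stationarity gives
\[
\hB_{kl}=\frac{\gamma_k\gamma_l}{\gamma_k\gamma_l+\nu}A_{kl},\qquad \nu=\lambda/\|\hB\|_\F .
\]
Hence $\|\hB\|_\F\le\|A\|_\F$ and $|\hB_{11}-A_{11}|\le\lambda/\gamma_1^2$. So $\nu$ has the order of $\lambda$, and $\epsilon^2\ll\nu\ll\epsilon$. In this basis, therefore,
\[
A\to\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad \hB_{SS}\to\begin{pmatrix}2&1\\1&0\end{pmatrix}.
\]
The last matrix has a negative eigenvalue. The second leading eigenvector of $\hB$ is then a null vector, orthogonal to $e_1$ and $e_2$, and the loss equals $\sqrt2$. The two predictions cannot both hold.
\end{exam}

\begin{exam}[Large inactive weights]\label{ex3}\rm
Given $\alpha>\tau_*$, choose $b$ with $2\tau_*<b<\alpha+\tau_*$. Take $\Sigma=\hS=I_2$, $\lambda=1$, $(\tau_1,\tau_2)=(\tau_*,\alpha)$, $B=be_1e_1^\T$ and $\hL=\tau_*e_1e_1^\T$. Then $\kappa=1$, $\eta=\delta=0$ and $\Delta=b-\tau_*<\alpha$. All hypotheses of Theorem 4.2 hold, including the lower bound on the signal, but $\hB=0$.
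\end{exam}

\begin{exam}[The tuning constant]\label{ex4}\rm
Rescaling all weights has the same effect as rescaling $\lambda$, so $c_2$ must depend on their scale. Even with the recommended weights it must depend on $\phi_1$ and $\alpha$. Let $p=n$, $X\sim N(0,I_p)$, $\tau_i=1$, $f=r$ and $\lambda=2c_2r$ with $c_2$ fixed. If $\wh S=S$ and $p\notin S$, optimality in row $p$ requires
\begin{equation}\label{row}
\|\hS_{pS}\hB_{SS}\hS_{SS}-\hL_{pS}\|_\F\le\lambda .
\end{equation}
Consider two choices, with general kernel estimates as (A5) allows.

(i) Let $B=\hL=ne_1e_1^\T$. On $\wh S=S$ we have $\hB_{11}=(n-\lambda)/\hS_{11}^2$. The left side of \eqref{row} is $(n-\lambda)|\hS_{p1}|/\hS_{11}$, which diverges in probability.

(ii) Let $S=[s^*]$ with $s^*=\lceil\log n\rceil$, let every entry of $B_{SS}$ be $1/s^*$, and let $\hL_{ij}=B_{ij}+r$ for all $i,j$. On $\wh S=S$, the inequality $F(\hB)\le F(0)$ gives $\|\hB\|_\F=O_P(1)$. The left side of \eqref{row} is then $(s^*)^{1/2}\{r+O_P(n^{-1/2})\}$, which is of larger order than $\lambda$.

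In both cases (A1)--(A5) and the lower bound on the signal hold, yet $\Pr(\wh S=S)\to0$.
\end{exam}

\section{Discussion}

The proof is short because (A2) is strong: it makes the active predictors uncorrelated with the others. If the neighborhoods come from a graph other than that of $\Sigma^{-1}$, then $\eta$ may be positive. Appendix \ref{app:eta} shows that one extra term handles this case, with the constants in \eqref{orig}. Two questions are not addressed here. (a) The groups $N_i\times S$ in the definition of GWIRE involve the unknown set $S$, and a comparable analysis for the groups $N_i\times[p]$ would be useful. (b) It would also be useful to allow a few edges between $S$ and its complement.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop}}

(a) By (A2) and symmetry, $\Sigma^{-1}$ is block diagonal with respect to $S$ and $S^c$. Hence so is $\Sigma$, and $\Sigma U\Sigma\in\M$. The bound follows from $U_\calS=\Gamma_{\calS,\calS}^{-1}(\Sigma U\Sigma)_\calS$.

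(b) For the first inequality, place row $i$ of $U$ in $V^{(i)}$. For the second, note that $N_i\times S$ lies inside $\calS$ if $i\in S$ and outside $\calS$ otherwise. So in any decomposition of $U+H$, the terms with $i\in S$ sum to $U$ and the others sum to $H$. The former cost at least $\pen{U}$. Each of the latter has at most $|N_i|s^*$ nonzero entries, so $\tau_i\|V^{(i)}\|_\F\ge\alpha\|V^{(i)}\|_1$ by the Cauchy--Schwarz inequality. Together they cost at least $\alpha\|H\|_1$. \done

\subsection{Proof of Theorem \ref{thm1}}\label{app:main}

For $U\in\M$, each entry of $\hS U\hS-\Sigma U\Sigma$ is a sum of $s$ terms. Proposition \ref{prop}(a) therefore gives
\begin{equation}\label{pert}
\mx{\hS U\hS-\Sigma U\Sigma}\le s\mx{\wh\Gamma-\Gamma}\mx{U}\le\delta\mx{\Sigma U\Sigma}.
\end{equation}
By \eqref{cond}, $\delta<1$. So for nonzero $U\in\M$ we have $\hS U\hS\ne0$, and hence $\langle U,\hS U\hS\rangle=\|\hS^{1/2}U\hS^{1/2}\|_\F^2>0$. Thus $F$ is strongly convex on $\M$ and has a unique minimizer $\tB$ there.

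Put $G=\nabla L(\tB)$, $W=\Sigma(\tB-B)\Sigma$ and $t=\mx{W}$. Since $G=\hS(\tB-B)\hS+(\hS B\hS-\hL)$ and $\Sigma B\Sigma=\Lambda$, inequality \eqref{pert} yields
\begin{equation}\label{key}
\mx{G-W}\le\delta t+\Delta .
\end{equation}
By Proposition \ref{prop}(a), $W$ vanishes outside $\calS$. We use \eqref{key} first on $\calS$ and then outside it.

On $\calS$, changing one entry of $\tB$ by $h$ raises the penalty by at most $\tau_*|h|$, by Proposition \ref{prop}(b). Minimality then forces $|G_{ij}|\le\lambda\tau_*$. So $t\le\lambda\tau_*+\delta t+\Delta$, and by \eqref{cond},
\begin{equation}\label{tbound}
t\le\frac{\lambda\tau_*+\Delta}{1-\delta}<\lambda(\alpha+\tau_*).
\end{equation}

Outside $\calS$, inequalities \eqref{key}, \eqref{tbound} and \eqref{cond} give $|G_{ij}|\le\delta t+\Delta<\lambda\alpha$. By continuity, the entries of $\nabla L(\Theta)$ outside $\calS$ are also smaller than $\lambda\alpha$ in absolute value for all $\Theta\in\M$ near $\tB$. For such $\Theta$ and nonzero $H\in\M^\perp$, convexity of $L$ and Proposition \ref{prop}(b) give
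\[
F(\Theta+H)\ge F(\Theta)+\langle\nabla L(\Theta),H\rangle+\lambda\alpha\|H\|_1>F(\Theta)\ge F(\tB).
\]
Together with uniqueness on $\M$, this makes $\tB$ a strict local minimizer of the convex function $F$. It is therefore the unique global minimizer, and $\hB=\tB\in\M$.

The error bound follows from $\mx{\hB-B}\le\kappa t$ and \eqref{tbound}. If $\alpha\le\tau_*$, the error is below $2\lambda\tau_*\kappa$, which proves the last assertion. \done

\subsection{Proof of Theorem \ref{thm2}}

We use Bernstein's inequality in the following form \citep[Corollary 2.8.3, after centering]{vershynin2018}. If $\bar Z$ is the mean of $n$ independent copies of $Z$, and $\E e^{a|Z|}\le b$ with $a>0$, then there is $c=c(a,b)>0$ such that
\[
\Pr(|\bar Z-\E Z|>x)\le2\exp\{-cn\min(x,x^2)\}\qquad(x>0).
\]
Below, $C$ depends only on $c_0,c_1$ and may change from line to line. By (A1), $\|\Sigma\|\le C$ and $\|\mu\|\le C$. Since $\kappa\ge\|\Gamma_{\calS,\calS}^{-1}\|\ge\|\Sigma\|^{-2}$, (A4) gives $sr\to0$.

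Let $v$ range over the vectors $e_j$ and the normalized nonzero columns of $B\Sigma$. There are at most $4p^2$ variables $Z$ of the form $v^\T X$ or $X_i\,v^\T X$. By (A1) and the Cauchy--Schwarz inequality, each satisfies $\E e^{c_0|Z|}\le e^{c_0}c_1$. A union bound shows that, with probability tending to one, all their sample means are within $Cr$ of their expectations. The columns of $B\Sigma$ have length at most $C\phi_1$, so on this event $D=\hS-\Sigma$ satisfies
\[
\mx{D}\le Cr,\qquad \mx{DB\Sigma}\le C\phi_1r,\qquad \mx{DBD}\le s\phi_1\mx{D}^2\le C\phi_1r .
\]
The first bound gives $\mx{\wh\Gamma-\Gamma}\le Cr$. Also, $\hS B\hS-\Sigma B\Sigma=DB\Sigma+(DB\Sigma)^\T+DBD$. With (A5) we obtain, with probability tending to one,
\[
\delta\le Cs\kappa r,\qquad\Delta\le C\phi_1r+f .
\]
For $C_0$ and $n$ large, (A4) and \eqref{tuning} now give $\delta(\alpha+\tau_*)\le\alpha/4$ and $\Delta\le\lambda\min(\alpha,\tau_*)/2$. So \eqref{cond} holds, and Theorem \ref{thm1} yields
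\[
\hB\in\M,\qquad\mx{\hB-B}\le\kappa\,\frac{3\lambda\tau_*/2}{3/4}=2\lambda\tau_*\kappa .
\]
This proves both claims about $\wh S$, and it gives $\|\hB-B\|_\F\le2s^*\lambda\tau_*\kappa$.

Finally let $P=\bm\beta\bm\beta^\T$ and $\wh P=\wh{\bm\beta}\wh{\bm\beta}^\T$. We have $B\succeq\phi_dP$ and $BP=B$, and $\wh P$ maximizes $\langle\hB,\cdot\rangle$ over orthogonal projections of rank $d$. Therefore
\[
\frac{\phi_d}{2}\|P-\wh P\|_\F^2=\phi_d\langle P,I-\wh P\rangle
\le\langle B,I-\wh P\rangle=\langle B,P-\wh P\rangle\le\langle B-\hB,P-\wh P\rangle .
\]
By the Cauchy--Schwarz inequality, $\|P-\wh P\|_\F\le2\phi_d^{-1}\|\hB-B\|_\F\le4\phi_d^{-1}s^*\kappa\tau_*\lambda$. \done

\subsection{Other graphs}\label{app:eta}

This extension is not needed for the theorems. Let the $N_i\ni i$ be the neighborhoods of any undirected graph satisfying (A2), and assume \eqref{orig}. That condition says that $\delta<1$ and
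\[
\frac{\lambda\tau_*+\Delta}{1-\delta}<T:=\frac{\lambda(\alpha+\tau_*)}{1+\eta}.
\]
Proposition \ref{prop}(b) is unchanged. The bound in Proposition \ref{prop}(a) and inequality \eqref{pert} hold with $\mx{(\Sigma U\Sigma)_\calS}$ on the right. Repeating Appendix \ref{app:main} with $t=\mx{W_\calS}$ gives \eqref{key} and $t<T$. Outside $\calS$ we now have $W_{\calS^c}=\Gamma_{\calS^c,\calS}\Gamma_{\calS,\calS}^{-1}W_\calS$, so
\[
|G_{ij}|\le(\eta+\delta)T+\Delta<(1+\eta)T-\lambda\tau_*=\lambda\alpha .
\]
The rest of the proof is the same. The minimizer is unique, $\hB_{\calS^c}=0$, and $\mx{\hB-B}<\kappa(\alpha+\tau_*)\lambda/(1+\eta)$.

\end{document}
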